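# Parametric Resonance in Matching Preconditioners for the Interior Point Solution of Wave Control Problems

Claude

*Autonomous unpublished manuscript*

**Abstract** Pearson and Gondzio precondition the Newton systems of interior point methods for PDE-constrained optimization by a matching strategy. Their analysis bounds the eigenvalues of the preconditioned Schur complement from below, and leaves open how large they can be. We address this question for their wave equation problem, with uniform $Q1$ elements on the unit square or cube, implicit leapfrog time-stepping and exact inner solves. For control bounds, horizon $T$ and regularization parameter $\beta\le10^{-5}$, the worst-case largest eigenvalue on fine meshes lies between constant multiples of $\exp(T\beta^{-1/4}/3)$ and $\exp(3T\beta^{-1/4})$. For state bounds, we give one fixed problem for which, near the optimum, it outgrows every power of the number of time-steps under dyadic refinement. Finally, for state bounds and comparable space and time steps, the worst-case number of MINRES iterations on $N$ space-time nodes is $\Theta(N/\log N)$ with lumped mass matrices. With consistent mass matrices in $d$ space dimensions, its order lies between $N/\log^{d+1}N$ and $N/\log N$.

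**Keywords** Interior point methods · PDE-constrained optimization · Wave equation · Preconditioning · Schur complement · Parametric resonance

## 1 Introduction

The subject of this paper is the optimal control of the wave equation under pointwise bounds. For $\Omega=(0,1)^d$, $d\in\{2,3\}$, the problem reads

$$
\begin{aligned}
\min_{y,u}\quad&\frac12\|y-\widehat y\|^2_{L_2(\Omega\times(0,T))}+\frac\beta2\|u\|^2_{L_2(\Omega\times(0,T))}\\
\text{s.t.}\quad&y_{tt}-\nabla^2y=u,\qquad y=0\ \text{ on }\partial\Omega,\qquad y=y_t=0\ \text{ at }t=0,
\end{aligned}\tag{1}
$$

together with either a control constraint or a state constraint:

$$\text{(C)}\quad u\ge0,\qquad\qquad\text{(S)}\quad y\ge y_a .$$

Discretization turns (1) into a large quadratic program. When an interior point method [4] is applied, nearly all of the work goes into saddle point systems, which contain diagonal barrier matrices with entries of very different sizes.

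A successful way to precondition such systems is the *matching strategy*. It approximates the Schur complement by a product of shifted PDE operators. Without bound constraints, the preconditioned Schur complement has spectrum in $[\frac12,1]$ for Poisson control [15], and a similar result holds for the heat equation [14]. Pearson and Gondzio [13] extended the strategy to interior point methods by building the barrier terms into the shift, and tested it on a range of PDEs including the wave equation. They proved a parameter-independent lower eigenvalue bound. For general barrier terms they gave no upper bound, but reported that eigenvalues above roughly 5–10 are rare in practice.

The closest upper bounds concern dissipative equations. Schiela and Ulbrich [17] obtain condition numbers that grow like a power of a critical parameter. Porcelli, Simoncini and Tani [16] obtain the interval $[\frac12,3]$ for an active-set version with particular mixed constraints. For the wave equation, Liu and Pearson [10] analyse a matching-type preconditioner, and other preconditioners are studied in [2,6], in each case for problems without bound constraints. We know of no earlier estimates for the largest eigenvalue, or for the iteration count, when barrier terms enter the matching preconditioner for (1).

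In this paper we show that the matched shift acts as a time-dependent potential in a wave equation, and so can cause parametric resonance. The phenomenon itself is classical for Hill's equation [11], and is known for wave equations with positive potentials [3]. We prove that interior point methods generate such potentials, and we bound the consequences from both sides. For the discretization of [13] with exact inner solves, the results are as follows.

- Under control bounds, the largest eigenvalue is $O(\exp(3T\beta^{-1/4}))$. For each $\beta\le10^{-5}$ there is a mesh-independent desired state that produces, on fine meshes and near the optimum, at least $c\beta^{-d/4}$ eigenvalues above $c\exp(T\beta^{-1/4}/3)$ (Theorem 1).
- Under state bounds, there is a fixed problem whose largest eigenvalue near the optimum grows faster than any power of the number of time-steps along dyadic refinements (Theorem 2). For comparable space and time steps, the worst case over all data is exponential in that number (Theorem 3).
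- In the latter setting, the worst case of MINRES over data and right-hand sides is $\Theta(N/\log N)$ iterations for lumped mass matrices, where the system has dimension $3N$. For consistent mass matrices our lower bound is $cN/\log^{d+1}N$ (Theorem 4).

These are worst-case statements, and they do not conflict with the computations in [13]. They show that no polynomial upper bound can accompany the lower eigenvalue bound proved there.

Section 2 describes the discretization and the Newton systems, and Section 3 the preconditioner. Control constraints are treated in Section 4 and state constraints in Section 5. Section 6 contains concluding remarks.

## 2 Interior point methods for wave equation control

### 2.1 Discretization

We take $N_t\ge2$ time-steps of length $\tau=T/N_t$ and set $t_n=n\tau$. In space we use $Q1$ elements on a uniform mesh of width $h$, so there are $N=N_t(h^{-1}-1)^d$ space-time nodes. The mass and stiffness matrices $M$ and $K$ are either integrated exactly (the *consistent* case, used in [13]) or both computed by nodal quadrature (the *lumped* case).

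Let $\bar m$ be the constant diagonal entry of $M$, and let $L=M^{-1}K$. In the lumped case $L$ is the finite difference Laplacian $L_{\rm FD}$. In both cases $M$ and $L$ are symmetric, with common eigenvectors given by the nodal values of $\prod_i\sin(\pi j_ix_i)$. With $c_i=\cos(\pi j_ih)$, the eigenvalues of $M/\bar m$ and $L$ in the consistent case are

$$\prod_i\Big(1+\frac{c_i}2\Big)\qquad\text{and}\qquad\sum_i\frac{6(1-c_i)}{h^2(2+c_i)} .$$

In the lumped case they are $1$ and $\sum_i2(1-c_i)/h^2$. Hence

$$\tfrac18I\preceq M/\bar m\preceq\tfrac{27}8I,\qquad 0\prec L\preceq3L_{\rm FD}.\tag{2}$$

We call such an eigenvector, normalized, a *mode* of frequency $\kappa=\pi(\sum_ij_i^2)^{1/2}$. Its eigenvalue for $L$ tends to $\kappa^2$ as $h\to0$. Vector norms are Euclidean, matrix norms are spectral, and singular values $\sigma_j$ are in decreasing order.

Following [13], we use the implicit leapfrog scheme of [9]. Put $A=I+\frac{\tau^2}2L$ and define the block lower triangular matrix $W$ by

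$$(W\mathbf y)_n=A\mathbf y_n-2\mathbf y_{n-1}+A\mathbf y_{n-2},\qquad1\le n\le N_t,\qquad\mathbf y_0=\mathbf y_{-1}=\mathbf 0 .$$

Let $w_1=w_{N_t}=\frac12$ and $w_n=1$ otherwise. With $\mathcal M=\operatorname{blkdiag}(M)$, $\mathcal M_{1/2}=\operatorname{blkdiag}(w_nM)$ and $\mathcal K=\mathcal MW$, the discrete problem is

$$\min\ \frac\tau2(\mathbf y-\widehat{\mathbf y})^\top\mathcal M_{1/2}(\mathbf y-\widehat{\mathbf y})+\frac{\beta\tau}2\mathbf u^\top\mathcal M_{1/2}\mathbf u\quad\text{s.t.}\quad\mathcal K\mathbf y=\tau^2\mathcal M\mathbf u,\tag{3}$$

with $\mathbf u\ge\mathbf 0$ or $\mathbf y\ge\mathbf y_a$. Data are represented by their nodal values.

We will repeatedly need the response of the scheme to an impulse.

**Lemma 1** *Let $s\ge0$. The $(n,n-j)$ block of $(W+sI)^{-1}$ multiplies a given mode by a number $\gamma_j$ with the following properties.*

(i) *We have $|\gamma_j|\le j+1$, and so $\|W^{-1}\|\le N_t^2$. If $s>0$, then also $|\gamma_j|\le(s(1+s))^{-1/2}$.*

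(ii) *Fix the mode, of frequency $\kappa$, and let $s=\tau^2q$ with $q\ge0$ fixed. Put $\omega=(\kappa^2+q)^{1/2}$ and $\gamma_{-1}=0$. As $h,\tau\to0$, uniformly for $0\le j<N_t$,*

$$\tau\gamma_j-\omega^{-1}\sin(\omega t_j)\to0,\qquad\gamma_j-\gamma_{j-1}-\cos(\omega t_j)\to0 .$$

*Proof* Let $a>1$ be the eigenvalue of $A$ on the mode. Solving $(a+s)\gamma_j-2\gamma_{j-1}+a\gamma_{j-2}=\delta_{j0}$ gives

$$\gamma_j=\Big(\frac a{a+s}\Big)^{j/2}\frac{\sin((j+1)\vartheta)}{(a+s)\sin\vartheta},\qquad\cos\vartheta=\big(a(a+s)\big)^{-1/2}.$$

Part (i) follows from $|\sin((j+1)\vartheta)|\le(j+1)\sin\vartheta$ and

$$(a+s)^2\sin^2\vartheta=(a+s)(a+s-1/a)\ge s(1+s).$$

Part (ii) follows because $a$ and $a+s$ are $1+O(\tau^2)$, while $\vartheta/\tau\to\omega$. □

### 2.2 Newton iteration

Let $\mathbf p$ be the multiplier of the state equation, $\mathbf z>\mathbf 0$ that of the bound, and $\mu$ the barrier parameter. After the update of $\mathbf z$ is eliminated, the Newton system has matrix and right-hand side

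$$\mathcal A=\begin{bmatrix}\Phi_y&0&\mathcal K^\top\\0&\Phi_u&-\tau^2\mathcal M\\\mathcal K&-\tau^2\mathcal M&0\end{bmatrix},\qquad
\mathbf r=\begin{bmatrix}\mathbf b_y-\tau\mathcal M_{1/2}(\mathbf y-\widehat{\mathbf y})-\mathcal K^\top\mathbf p\\\mathbf b_u-\beta\tau\mathcal M_{1/2}\mathbf u+\tau^2\mathcal M\mathbf p\\\tau^2\mathcal M\mathbf u-\mathcal K\mathbf y\end{bmatrix},\tag{4}$$

where $\Phi_y=\tau\mathcal M_{1/2}+\mathcal D_y$ and $\Phi_u=\beta\tau\mathcal M_{1/2}+\mathcal D_u$. For the bounded variable, the diagonal matrix $\mathcal D$ has entries $z_i/\text{slack}_i$ and the vector $\mathbf b$ has entries $\mu/\text{slack}_i$. For the other variable both vanish. Our upper bounds use only that one barrier matrix is zero and the other nonnegative, so they also cover two-sided bounds on one variable.

**Lemma 2** *Fix the bound in (C) or (S), and $\mu>0$. Every positive diagonal barrier matrix, together with every vector $\mathbf r$, occurs in (4) for some desired state and some interior iterate whose complementarity products all equal $\mu$. If $\mathbf r=\mathbf 0$, this iterate lies on the central path.*

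*Proof* Take $\text{slack}_i=(\mu/\mathcal D_{ii})^{1/2}$ and $z_i=(\mu\mathcal D_{ii})^{1/2}$, which fixes the bounded variable. The third block of $\mathbf r$ then determines the other variable, the second determines $\mathbf p$, and the first determines $\widehat{\mathbf y}$. □

Problem (3) has a unique solution. Its multipliers are unique too, since stationarity in the unbounded variable determines $\mathbf p$, and stationarity in the bounded one then determines $\mathbf z$.

We say that a statement holds *near the optimum* if it holds at all strictly interior primal-dual points in some neighbourhood of this solution. The neighbourhood may depend on the mesh. Such a statement holds on the central path for all small $\mu$, and at all late iterates of any convergent primal-dual interior point method.

### 2.3 Problems with separated data

The desired states of Lemma 2 depend on the mesh. To obtain examples that do not, let $\varphi(x)=\prod_i\sin(\pi x_i)$ and $k=\pi\sqrt d$. Take $\widehat y=g(t)\varphi(x)$ and, in case (S), $y_a=\psi(t)\varphi(x)$. Here $g$ and $\psi$ are continuous and $\psi(0)<0$.

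Substituting $\mathbf y_n=\eta_n\boldsymbol\varphi$ and $\mathbf u_n=\xi_n\boldsymbol\varphi$ in (3), where $A\boldsymbol\varphi=a\boldsymbol\varphi$, gives

$$\min\ \frac\tau2\sum_nw_n\big((\eta_n-g(t_n))^2+\beta\xi_n^2\big)\quad\text{s.t.}\quad a\eta_n-2\eta_{n-1}+a\eta_{n-2}=\tau^2\xi_n,\tag{5}$$

with $\xi_n\ge0$ or $\eta_n\ge\psi(t_n)$. Let $\zeta_n$ be the multipliers of these bounds. The vector $\boldsymbol\varphi$ is an entrywise positive eigenvector of $M$ and $L$. Therefore the solution of (5) satisfies the optimality conditions of (3), with $\mathbf z_n$ a positive multiple of $\zeta_n\boldsymbol\varphi$.

The continuous counterpart of (5) is to minimize

$$\mathcal J(\xi)=\frac12\|\mathcal G\xi-g\|_{L_2}^2+\frac\beta2\|\xi\|_{L_2}^2,\qquad(\mathcal G\xi)(t)=\int_0^t\frac{\sin k(t-s)}k\,\xi(s)\,\mathrm ds,$$

subject to $\xi\ge0$ or $\mathcal G\xi\ge\psi$. Denote its solution by $\xi_*$, and put $\eta_*=\mathcal G\xi_*$. We identify sequences with step functions.

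**Lemma 3** *As $h,\tau\to0$, the solution of (5) satisfies $\xi\to\xi_*$ in $L_2(0,T)$. Moreover, uniformly in $n$,*

$$\eta_n-\eta_*(t_n)\to0,\qquad(\eta_n-\eta_{n-1})/\tau-\eta_*'(t_n)\to0 .$$

*Proof* By Lemma 1(ii), the discrete state of a control $\xi$ and its difference quotient differ from $\mathcal G\xi$ and $(\mathcal G\xi)'$ by $o(1)\|\xi\|_{L_2}$, uniformly on the grid. It thus suffices to prove the first assertion.

For $\varepsilon>0$, the control $\xi_*+\varepsilon(2+k^2t^2)$ has state $\eta_*+\varepsilon t^2$. In case (C) this control is nonnegative, and in case (S) its state exceeds $\psi$ throughout $[0,T]$. Its cell averages are therefore feasible for (5) on fine meshes. So the upper limit of the optimal values of (5) is at most $\mathcal J(\xi_*)$.

It follows that the discrete optimal controls are bounded in $L_2$. Each weak limit point is feasible and has cost at most $\mathcal J(\xi_*)$, so it equals $\xi_*$. Since $w=1$ outside a set of measure $2\tau$, the functions $w^{1/2}\xi$ have the same weak limit. Convergence of the costs gives convergence of their norms. Hence $w^{1/2}\xi$, and with it $\xi$, converges strongly. □

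## 3 The matching preconditioner

The Schur complement of (4) is

$$S=\mathcal K\Phi_y^{-1}\mathcal K^\top+\tau^4\mathcal M\Phi_u^{-1}\mathcal M .$$

Write $\Delta_y=[\operatorname{diag}\Phi_y]^{1/2}$ and $\Delta_u=[\operatorname{diag}\Phi_u]^{1/2}$. The construction of [13, Section 4.2], applied to (3), gives

$$\widehat S=(\mathcal K+\mathcal MV)\Phi_y^{-1}(\mathcal K+\mathcal MV)^\top,\qquad V=\tau^2\Delta_u^{-1}\Delta_y,$$

and the preconditioner $\mathcal P=\operatorname{blkdiag}(\Phi_y,\Phi_u,\widehat S)$. We assume that $\mathcal P^{-1}$ is applied exactly.

Let $V_n$ be the block of $V$ at time level $n$. The matrix $W+V$ is always invertible, because its diagonal blocks satisfy $A+V_n\succeq I$. Put

$$m=\beta^{-1/4},\qquad v_0=\tau^2m^2 .$$

As an entry of the barrier matrix increases from $0$ to $\infty$, the corresponding entry of $V$ decreases from $v_0$ to $0$ in case (C). In case (S) it increases from $v_0$ to $\infty$.

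Let $\lambda_1\ge\dots\ge\lambda_N$ be the eigenvalues of $\widehat S^{-1}S$. To describe them, we define

$$Q_y=\Delta_y^{-1}\Phi_y\Delta_y^{-1},\qquad Q_u=\Delta_u^{-1}\Phi_u\Delta_u^{-1},\qquad R=Q_y^{-1}+Q_u^{-1},$$

$$X=\Delta_y(W+V)^{-1}W\Delta_y^{-1}=\Delta_uW(W+V)^{-1}\Delta_u^{-1}.$$

The two expressions for $X$ agree, as each equals $I-\tau^2\Delta_y(W+V)^{-1}\Delta_u^{-1}$. By (2), the spectra of $Q_y$ and $Q_u$ lie in $[\frac18,\frac{27}8]$.

**Lemma 4** *Let $H=XX^\top+(I-X)(I-X)^\top$. Then, for every $j$,*

$$\frac1{54}\le\frac{\sigma_j(H)}{27}\le\lambda_j\le27\sigma_j(H),\qquad\Big|\sqrt{\lambda_j}-\sigma_j\big(Q_y^{1/2}XR^{1/2}\big)\Big|\le\sqrt{27}.$$

*Proof* Congruence by $\Delta_y(W+V)^{-1}\mathcal M^{-1}$ takes $\widehat S$ to $Q_y^{-1}$, and takes $S$ to

$$XQ_y^{-1}X^\top+(I-X)Q_u^{-1}(I-X)^\top .$$

The comparison with $H$ follows by the minimax principle. The identity $2H=I+(2X-I)(2X-I)^\top$ gives $H\succeq\frac12I$, as in [13, Theorem 1].

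The same congruence shows that the numbers $\sqrt{\lambda_j}$ are the singular values of

$$Q_y^{1/2}X\big[\,Q_y^{-1/2},\ -Q_u^{-1/2}\,\big]+\big[\,0,\ Q_y^{1/2}Q_u^{-1/2}\,\big].$$

The first term has the singular values of $Q_y^{1/2}XR^{1/2}$, and the second has norm at most $\sqrt{27}$. □

Now let $\Delta=\operatorname{blkdiag}(w_n^{1/2}I)$, and set

$$Z=(W+V)^{-1}V\ \text{ in case (C)},\qquad Z=W(W+V)^{-1}\ \text{ in case (S)}.$$

In case (C), $\Delta_y$ is a multiple of $\Delta$, so $\Delta Z\Delta^{-1}=I-X$. In case (S), $\Delta_u$ is a multiple of $\Delta$, so $\Delta Z\Delta^{-1}=X$. Lemma 4 therefore gives, with an absolute constant $C$,

$$\lambda_j\ge\tfrac1{54}\sigma_j(Z)^2,\qquad\lambda_1\le C(1+\|Z\|^2).\tag{6}$$

## 4 Problems with control constraints

In case (C), $\tau^{-2}(W+V)$ discretizes $\partial_{tt}-\nabla^2+q$ with $0\le q\le m^2$. Close to the optimum, $q$ is about $m^2$ where the bound is inactive, and about $0$ where its multiplier is positive. An active set that switches periodically in time can thus drive a resonance.

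**Theorem 1** *There are absolute constants $c,C>0$ such that the following hold in case (C).*

(a) *For all $T,\beta>0$, every mesh and every barrier matrix, $\lambda_1\le C\exp(3T\beta^{-1/4})$.*

(b) *Let $T>0$ and $0<\beta\le10^{-5}$. There is a desired state of class $C^2$, independent of the mesh, with the following property. For all sufficiently small $h$ and $\tau$, near the optimum, at least $c\beta^{-d/4}$ eigenvalues satisfy*

$$\lambda_j\ge c\exp\big(T\beta^{-1/4}/3\big).$$

*Proof* (a) Let $\mathbf x=Z\mathbf f$ and $s=v_0/2$. Then $(W+sI)\mathbf x=V\mathbf f-(V-sI)\mathbf x$, where $\|V\|\le2s$ and $\|V-sI\|\le s$. With $\varepsilon=(s/(1+s))^{1/2}$, Lemma 1(i) gives

$$\|\mathbf x_n\|\le b_n:=\varepsilon\sum_{i\le n}\big(2\|\mathbf f_i\|+\|\mathbf x_i\|\big).$$

Hence $(1-\varepsilon)b_n\le b_{n-1}+2\varepsilon\|\mathbf f_n\|$. Iterating this and applying Young's convolution inequality,

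$$\|Z\|\le2\varepsilon\sum_{i=1}^{N_t}(1-\varepsilon)^{-i}\le2(1-\varepsilon)^{-N_t}.$$

Now $(1-\varepsilon)^{-1}=1+s+\sqrt{s(1+s)}\le1+\sqrt s+2s\le e^{2\sqrt s}$. So $\|Z\|^2\le4e^{2\sqrt2\,Tm}$, and (6) proves (a).

(b) *Step 1: the data.* Since $\beta\le10^{-5}$, we have $m/\sqrt6\ge k$. Choose an integer $j_0\ge1$ with $\omega_0:=j_0k\in[m/\sqrt{24},\,m/\sqrt6]$, and put

$$\omega_1=(\omega_0^2+m^2)^{1/2},\qquad\rho=\frac{\omega_1}{\omega_0}\in[\sqrt7,5],\qquad\ell_i=\frac\pi{2\omega_i},\qquad\ell=\ell_0+\ell_1 .$$

The concave function $\log\rho-\frac\pi{12}(1+\rho)$ is positive at $\sqrt7$ and at $5$, hence between them. Also $0.99\,\omega_1\ge0.99\sqrt{25/24}\,m\ge m$. Therefore

$$\frac{0.99\log\rho}\ell=0.99\,\frac{2\omega_1}\pi\,\frac{\log\rho}{1+\rho}\ge\frac m6 .\tag{7}$$

In particular $m\ell\le6\log5$. If $T<\ell$, the claim follows from $\lambda_N\ge1/54$, so we assume $J:=\lfloor T/\ell\rfloor\ge1$.

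Let $E=\bigcup_{i\ge0}(i\ell,\,i\ell+\ell_1)$, and define

$$\phi(t)=(T-t)^2\Big(\cos\frac{\pi(2t-\ell_1)}\ell-\cos\frac{\pi\ell_1}\ell\Big).$$

Within $(0,T)$, this function is positive on $E$ and negative outside $\overline E$. In Section 2.3 take

$$\xi_*=\beta^{-1}\max(\phi,0),\qquad g=\mathcal G\xi_*+\phi''+k^2\phi\in C^2[0,T].$$

As $\phi(T)=\phi'(T)=0$, we have $\mathcal G^*(g-\mathcal G\xi_*)=\phi$. The gradient of $\mathcal J$ at $\xi_*$ is thus $\max(-\phi,0)$, so $\xi_*$ is indeed the solution.

*Step 2: the shift near the optimum.* Stationarity for (5) reads $\zeta_n/\tau=\beta w_n\xi_n-\phi_n$, where

$$\phi_n=\tau^2\sum_{i\ge n}\gamma_{i-n}w_i\big(g(t_i)-\eta_i\big)$$

and the $\gamma_j$ belong to $\boldsymbol\varphi$ with $s=0$. By Lemmas 1 and 3, $\phi_n-\phi(t_n)\to0$ uniformly.

If $\phi_n>0$, then $\xi_n>0=\zeta_n$, so $V_n\to v_0I$ as the iterate approaches the optimum. If $\phi_n<0$, then $\zeta_n>0=\xi_n$, so $V_n\to0$. On each mesh, choose a neighbourhood of the optimum in which these limits are attained to within $\tau v_0$. At all levels $0\preceq V_n\preceq v_0I$, and $\phi$ has finitely many zeros. Thus, uniformly over these neighbourhoods,

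$$\tau\sum_n\big\|\tau^{-2}V_n-m^2\,1_E(t_n)I\big\|\to0\qquad(h,\tau\to0).\tag{8}$$

*Step 3: the limiting equation.* Fix a mode $\mathbf e$ of frequency $\kappa$. Put $\mathbf f_n=1_{(0,\ell_1)}(t_n)\mathbf e$ and $\mathbf x=Z\mathbf f$, so that $\mathbf x=W^{-1}V(\mathbf f-\mathbf x)$. Let $\chi$ solve

$$\chi''+(\kappa^2+m^21_E)\chi=m^21_{(0,\ell_1)},\qquad\chi(0)=\chi'(0)=0,\tag{9}$$

and set $\widetilde{\mathbf x}_n=\chi(t_n)\mathbf e$. Duhamel's formula, Lemma 1 and (8) show that the blocks of $\widetilde{\mathbf x}-W^{-1}V(\mathbf f-\widetilde{\mathbf x})$ tend to zero uniformly. Consequently

$$\|\mathbf x_n-\widetilde{\mathbf x}_n\|\le o(1)+Tm^2\tau\sum_{i\le n}\|\mathbf x_i-\widetilde{\mathbf x}_i\| .$$

The discrete Gronwall inequality gives $\max_n\|\mathbf x_n-\widetilde{\mathbf x}_n\|\to0$.

*Step 4: resonance.* We follow the vector $(x_1,x_2)=(\chi,\chi'/\omega_0)$. Suppose first that $\kappa=\omega_0$. At $t=\ell_1$ the vector equals $(1-\rho^{-2})(1,\rho)$. A quarter period at frequency $\omega$ sends $(\chi,\chi')$ to $(\chi'/\omega,-\omega\chi)$. So each subsequent interval of length $\ell$ multiplies the vector by $\operatorname{diag}(-1/\rho,-\rho)$.

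After time is rescaled by $\omega_0$, equation (9) depends only on $\kappa/\omega_0$ and $\rho$. By continuity and compactness of $[\sqrt7,5]$, there is an absolute $\delta>0$ such that, whenever $1\le\kappa/\omega_0\le1+\delta$:

- at $t=\ell_1$ we have $|x_1|\le|x_2|$ and $|x_2|\ge1$;
- each subsequent period preserves the cone $|x_1|\le|x_2|$, and within it multiplies $|x_2|$ by at least $\rho^{0.99}$;
- the integral of $\chi^2$ over a gap of $E$ is at least $c\ell_0x_2^2$, with $x_2$ taken at the start of the gap.

The $J$-th gap ends at $J\ell\le T$. Using it, together with (7) and the bound on $m\ell$, we obtain

$$\frac1{\ell_1}\int_0^T\chi^2\,\mathrm dt\ge c\rho^{1.98(J-1)}\ge c'e^{Tm/3}.$$

This applies to all modes with $j_0\le j_i\le(1+\delta)j_0$ for every $i$. Their number $q$ is independent of the mesh, and $q\ge(\delta j_0)^d\ge cm^d$. Their vectors $\mathbf f$ are mutually orthogonal, and so are their vectors $\widetilde{\mathbf x}$. By Step 3, $\sigma_q(Z)^2\ge ce^{Tm/3}$ on all fine meshes, and (6) completes the proof. □

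*Remark 1* The exponential growth needs both the bound and the matching term. Without the bound, $V=v_0I$ and Lemma 1(i) gives $\|Z\|\le Tm$, so $\lambda_1\le C(1+T^2\beta^{-1/2})$. With the bound but without the matching term, the approximation is $\mathcal K\Phi_y^{-1}\mathcal K^\top$. For every $\mathcal D_u$ the eigenvalues then lie between $1$ and

$$1+\tau^4\|\Phi_y^{1/2}W^{-1}\Phi_u^{-1/2}\|^2\le1+CT^4/\beta .$$

## 5 Problems with state constraints

In case (S), the entries of $V$ become large where the bound is active. A solve with $W+V$ then sets the solution to nearly zero at those nodes. If this happens at one isolated time level, the scheme restarts from a zero value preceded by a nonzero one. In effect, a displacement of order $1$ is converted into a velocity of order $1/\tau$.

### 5.1 Mesh refinement for a fixed problem

We first show that this effect occurs with fixed data and a fixed regularization parameter.

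**Theorem 2** *Let $T=1$ and $\beta>0$. There are a desired state of class $C^2$ and a Lipschitz bound $y_a$, both independent of the mesh, with the following property. For every $p>0$, if $h$ and $\tau$ are sufficiently small and $N_t$ is a power of two, then $\lambda_1\ge\tau^{-p}$ near the optimum.*

*Proof* Let $s_j=1-2^{-j}$ for $j\ge1$. In Section 2.3 take

$$\xi_*(t)=\frac1{\beta k}\sum_{j:\,s_j>t}2^{-j}\sin k(s_j-t),\qquad g=\eta_*=\mathcal G\xi_*,\qquad\psi(t)=\eta_*(t)-\inf_j|t-s_j| .$$

These data have the stated regularity, and $\psi(0)<0$. For every $\xi\in L_2(0,1)$,

$$\beta\langle\xi_*,\xi\rangle=\sum_j2^{-j}(\mathcal G\xi)(s_j).\tag{10}$$

The derivative of $\mathcal J$ at $\xi_*$ towards any feasible control is therefore nonnegative, so $\xi_*$ is the solution.

Fix $J\ge1$, and let $\bar s=(s_J+s_{J+1})/2$. On fine meshes $n_j=s_j/\tau$ is an integer for $j\le J$. We claim that the bound in (5) is active before time $\bar s$ exactly at $n_1,\dots,n_J$, with positive multipliers.

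Put $e_n=\eta_n-\eta_*(t_n)$. Feasibility gives $e_{n_j}\ge0$, and Lemma 3 gives $|e_n-e_{n-1}|\le\tau/2$ on fine meshes. If $t_n<\bar s$ and $s_j$ is the contact time nearest to $t_n$, then

$$\eta_n-\psi(t_n)=e_n+|t_n-s_j|\ge\tfrac12|t_n-s_j| .$$

So only the levels $n_j$ can be active before $\bar s$.

Next, take a smooth function $\upsilon$ with $\upsilon(s_j)=1$, whose support lies in $(0,\bar s)$ and contains no other contact time. Test stationarity in (5) with the state variation $\upsilon_n=\upsilon(t_n)$. This gives

$$\zeta_{n_j}=\tau\sum_nw_n\Big(\beta\xi_n\frac{a\upsilon_n-2\upsilon_{n-1}+a\upsilon_{n-2}}{\tau^2}+e_n\upsilon_n\Big)\longrightarrow\beta\langle\xi_*,\upsilon''+k^2\upsilon\rangle=2^{-j},$$

by Lemma 3 and (10). The claim follows. As the iterate approaches the optimum, we thus have $(A+V_{n_j})^{-1}\to0$ for $j\le J$, and $V_n\to v_0I$ for all other $n<n_J$.

Choose a mode $\mathbf e$ such that $\omega=(\kappa^2+m^2)^{1/2}\notin2\pi\mathbb Z$. One of $\kappa^2=d\pi^2$ and $\kappa^2=(d+3)\pi^2$ will do, since the two values of $\omega$ differ by a positive amount less than $2\pi$. Let $a$ now be the eigenvalue of $A$ on $\mathbf e$, and take $\gamma_j$ from Lemma 1 with $s=v_0$.

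Solve $(W+V)\mathbf x=(\mathbf e,\mathbf 0,\dots,\mathbf 0)$ by forward substitution. As the iterate approaches the optimum, $\mathbf x_n\to\chi_n\mathbf e$ for $n\le n_J$, where

$$\chi_n=\gamma_{n-1}\quad(n<n_1),\qquad\chi_{n_j}=0,\qquad\chi_n=-a\chi_{n_j-1}\gamma_{n-n_j-1}\quad(n_j<n<n_{j+1}).$$

With $n_0=0$, Lemma 1(ii) gives, as $h,\tau\to0$,

$$\tau^J|\chi_{n_J-1}|=a^{J-1}\prod_{j=1}^J\big|\tau\gamma_{n_j-n_{j-1}-2}\big|\longrightarrow\prod_{j=1}^J\frac{|\sin(2^{-j}\omega)|}\omega>0 .$$

On fine meshes and near the optimum, it follows that $\|Z\|\ge\|W\mathbf x\|\ge\tau^2\|\mathbf x\|\ge c_J\tau^{2-J}$. Here $c_J>0$ is independent of the mesh. Taking $2J-4>p$ and using (6) finishes the proof. □

### 5.2 Worst-case eigenvalues

We now allow arbitrary barrier matrices, all of which occur on central paths by Lemma 2. For the rest of Section 5, fix $T,\beta>0$ and $\nu\ge1$, and assume that

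$$h/\nu\le\tau\le\nu h .$$

Constants $c,C>0$ may depend on $T$ and $\nu$, and the meaning of "sufficiently small $h$" may also depend on $\beta$. By (2), $\|A\|\le C$ and $\|W\|\le C$. We set

$$\alpha=1\ \text{ in the lumped case},\qquad\alpha=d+1\ \text{ in the consistent case}.$$

The next result shows that many eigenvalues can be placed almost at will.

**Theorem 3** *Under these assumptions, the following hold for all sufficiently small $h$.*

(a) *In cases (C) and (S), every barrier matrix gives $\lambda_1\le e^{CN_t}$ and $\prod_j\lambda_j\le e^{CN}$.*

(b) *In case (S), some barrier matrix gives $\lambda_1\ge e^{cN_t}$.*

(c) *In case (S), let $q\le cN/\log^\alpha N$, and let $\varsigma_1,\dots,\varsigma_q\in[1,N^6]$ be arbitrary. There are a barrier matrix and distinct indices $i_1,\dots,i_q$ such that $|\lambda_{i_j}^{1/2}-\varsigma_j|\le7$ for every $j$.*

*Proof* (a) If $(W+V)\mathbf x=\mathbf f$, then

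$$\|\mathbf x_n\|\le\|\mathbf f_n\|+2\|\mathbf x_{n-1}\|+\|A\|\,\|\mathbf x_{n-2}\| .\tag{11}$$

So $\|(W+V)^{-1}\|\le e^{CN_t}$. The matrix $Z$ is either $I-(W+V)^{-1}W$ or $W(W+V)^{-1}$, and (6) gives the first bound.

Since $\frac12I\preceq\Delta^2\preceq I$, Lemma 4 gives

$$\prod_j\lambda_j\le54^N\det\big(ZZ^\top+(I-Z)(I-Z)^\top\big).$$

The matrix on the right equals $\frac12\big(I+(2Z-I)(2Z-I)^\top\big)$, so its determinant is unchanged if $Z$ is transposed. In cases (C) and (S) respectively, this determinant is therefore

$$\frac{\det(WW^\top+V^2)}{\det(W+V)^2}\qquad\text{and}\qquad\frac{\det(W^\top W+V^2)}{\det(W+V)^2}.$$

Hadamard's inequality bounds either numerator by $\prod_i(\|W\|^2+V_{ii}^2)$. On the other hand,

$$\det(W+V)=\prod_n\det(A+V_n)\ge\prod_i(1+V_{ii}).$$

This proves (a). Parts (b) and (c) rest on a common construction.

*Step 1: resonators.* A *patch* $\Gamma$ is a cube of $b^d$ interior spatial nodes, where $b=\lceil10\nu\rceil$. By (2), the principal submatrix $L_{\Gamma\Gamma}$ has an eigenvalue at most

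$$\frac{3d\pi^2}{(b+1)^2h^2}\le\tau^{-2}.$$

So $A_{\Gamma\Gamma}$ has a unit eigenvector $\mathbf e$ with eigenvalue $a\in(1,\frac32]$.

A *window* is a set of $3J+3$ consecutive time levels within $\{2,\dots,N_t-1\}$, which we number $-1,0,\dots,3J+1$. A patch and a window determine the *resonator*

$$\mathcal I=\Gamma\times\{3i+1,\ 3i+2:\ 0\le i<J\}.$$

It consists of $J$ pairs of levels separated by single omitted levels, with two unused levels at each end of the window.

Solve $(W_{\mathcal{II}}+vI)\mathbf x=(\mathbf e,\mathbf 0,\dots,\mathbf 0)$. Forward substitution gives

$$\mathbf x_2=\frac2{(a+v)^2}\,\mathbf e,\qquad\mathbf x_{3i+2}=-\frac{2a}{(a+v)^2}\,\mathbf x_{3i-1}\quad(1\le i<J).$$

For $v=\frac18$ we have $2a/(a+v)^2\ge\frac{192}{169}>\frac98$. Hence

$$\big\|(W_{\mathcal{II}}+\tfrac18I)^{-1}\big\|\ge\tfrac23\big(\tfrac98\big)^J .\tag{12}$$

*Step 2: isolating the resonators.* Take resonators $\mathcal I_1,\dots,\mathcal I_q$ with the same $J$. We require that any two either have disjoint windows, or have the same window and patches at distance at least $r\ge3$. Distances are measured in the maximum norm, in units of $h$.

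Set $V=v_j\ge\frac18$ on $\mathcal I_j$, and $V=t$ elsewhere, with $t$ large. For small $h$ we have $v_0<\frac18$, so this $V$ comes from a positive matrix $\mathcal D_y$.

Let $\Pi$ denote extension by zero from $\bigcup_j\mathcal I_j$, and put $G=(\Pi^\top(W+V)\Pi)^{-1}$. Different windows are uncoupled in this matrix, so the argument for (11) gives $\|G\|\le e^{CJ}$. As $t\to\infty$, block inversion gives $(W+V)^{-1}\to\Pi G\Pi^\top$. The windows avoid the first and last time levels, and therefore

$$X\to W\Pi G\Pi^\top .$$

For (b), use one resonator with $J=\lfloor(N_t-5)/3\rfloor$ and $v_1=\frac18$. By Lemma 1(i) and (12), the limit of $X$ has norm at least $\frac23N_t^{-2}(\frac98)^J$. Since $\lambda_1\ge\|X\|^2/27$, a sufficiently large $t$ proves (b).

We continue with (c). The matrix $Q_u$ does not depend on $V$. The matrix $Q_y$ has unit diagonal, and its entry between distinct nodes $i,i'$ on one time level is $M_{ii'}v_0^2/(\bar mV_{ii}V_{i'i'})$. So $Q_y$ and $R$ converge as $t\to\infty$, and their limits depend continuously on the $v_j$. We keep the same symbols for these limits.

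The nonzero singular values of the limit of $Q_y^{1/2}XR^{1/2}$ are those of

$$Y=B_1^{1/2}GB_2^{1/2},\qquad B_1=\Pi^\top W^\top Q_yW\Pi,\qquad B_2=\Pi^\top R\,\Pi .$$

By Lemma 1(i), $cN_t^{-4}I\preceq B_i\preceq CI$ for $i=1,2$.

*Step 3: decoupling.* Delete from $B_1$, $B_2$ and $G^{-1}$ all entries joining different resonators. Call the results $\widetilde B_1$, $\widetilde B_2$ and $\widetilde G^{-1}$, and put $\widetilde Y=\widetilde B_1^{1/2}\widetilde G\widetilde B_2^{1/2}$. The bounds of Step 2 remain valid for $\widetilde B_i$ and $\widetilde G$.

Entries joining different windows were already zero. In the lumped case $Q_y=I$, $R=2I$, and $W$ couples only spatial neighbours. Thus $r=3$ gives $\widetilde Y=Y$.

In the consistent case, let $F$ be any of $M/\bar m$, $Q_y$ and $Q_u$. It couples only spatial neighbours on one time level, and

$$F^{-1}=\frac14\sum_{i\ge0}\Big(I-\frac F4\Big)^i,\qquad\Big\|I-\frac F4\Big\|\le\frac{31}{32}.$$

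Truncate these series after $\lfloor r/4\rfloor$ terms in $A=I+\frac{\tau^2}2(M/\bar m)^{-1}(K/\bar m)$ and in $R$. Since $\tau^2\|K/\bar m\|\le C$, this changes $B_1$, $B_2$ and $G^{-1}$ by at most $Ce^{-cr}$ in norm. For large $r$, the truncated matrices couple no nodes at distance $r$ or more, so they are block diagonal over the resonators. Taking the block diagonal part does not increase the norm, and hence

$$\|B_i-\widetilde B_i\|+\|G^{-1}-\widetilde G^{-1}\|\le Ce^{-cr}.$$

We now use $G-\widetilde G=G(\widetilde G^{-1}-G^{-1})\widetilde G$, and the inequality $\|B^{1/2}-\widetilde B^{1/2}\|\le\|B-\widetilde B\|^{1/2}$ for positive semidefinite matrices. They give $\|Y-\widetilde Y\|\le e^{CJ-cr}$, uniformly in the $v_j$. Choosing $r$ to be a sufficiently large constant multiple of $J$, we obtain

$$\|Y-\widetilde Y\|\le1 .\tag{13}$$

*Step 4: tuning.* Let $F_j(v_1,\dots,v_q)$ be the norm of the $j$-th diagonal block of $\widetilde Y$. This is a continuous function. Take $J=\lceil C_1\log N\rceil$, with $C_1$ a large constant. By (12), whatever the other arguments are,

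$$F_j\ge cN_t^{-4}\big(\tfrac98\big)^J>N^6\qquad\text{when }v_j=\tfrac18 .$$

If $v_j$ equals a large constant $\bar v$, then $F_j\le C/(\bar v-\|W\|)<1$.

The Poincaré–Miranda theorem [8] states that a continuous map from a box in $\mathbb R^q$ to $\mathbb R^q$ has a zero if, for each $j$, its $j$-th component has opposite signs on the two faces normal to the $j$-th axis. It yields a point of $[\frac18,\bar v]^q$ at which $F_j=\varsigma_j$ for all $j$.

The $\varsigma_j$ are then singular values of $\widetilde Y$, counted with multiplicity. Since $1+\sqrt{27}<7$, inequality (13) and Lemma 4 give the required eigenvalues for large finite $t$. Finally, the number of resonators that fit into the mesh is at least

$$\Big\lfloor\frac{N_t-2}{3J+3}\Big\rfloor\Big\lfloor\frac{h^{-1}-1}{b+r}\Big\rfloor^d\ge\frac{cN}{\log^\alpha N}.\qquad\square$$

### 5.3 Convergence of MINRES

A few large eigenvalues need not delay a Krylov subspace method. Theorem 3, however, controls both how many there can be and where they lie. We consider MINRES [12] with preconditioner $\mathcal P$, in exact arithmetic and with zero initial guess. As in [13], progress is measured by the relative preconditioned residual, that is, in the $\mathcal P^{-1}$-norm.

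**Theorem 4** *Under the assumptions of Section 5.2, the following hold for all sufficiently small $h$.*

(a) *In cases (C) and (S), for every barrier matrix and right-hand side, MINRES reaches the tolerance $\varepsilon\in(0,1)$ within $C\big(N/\log N+\sqrt N\log(1/\varepsilon)\big)$ iterations.*

(b) *In case (S), there is a Newton system (4) whose relative residual is still at least $\frac45$ after $cN/\log^\alpha N$ iterations.*

*In particular, for state constraints, lumped mass matrices and a fixed tolerance below $\frac45$, the worst-case iteration count is $\Theta(N/\log N)$.*

*Proof* We have

$$\mathcal B:=\mathcal P^{-1/2}\mathcal A\mathcal P^{-1/2}=\begin{bmatrix}I&B^\top\\B&0\end{bmatrix},\qquad BB^\top=\widehat S^{-1/2}S\widehat S^{-1/2}.$$

By the singular value decomposition of $B$, the eigenvalues of $\mathcal B$ are $1$ and the roots of $\theta^2-\theta=\lambda_j$. After $l$ iterations, the residual norm is the minimum of $\|P(\mathcal B)\mathcal P^{-1/2}\mathbf r\|$ over polynomials $P$ of degree at most $l$ with $P(0)=1$.

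(a) We count the outliers by a determinant, in the spirit of [7], and remove them as in [1]. Let $q$ be the number of $\lambda_j$ above $\sqrt N$. Theorem 3(a) and $\lambda_N\ge1/54$ give $q\le CN/\log N$. Take $P(\theta)=(1-\theta)P_0(\theta^2-\theta)$, where

$$P_0(\lambda)=\Big(1-\frac\lambda{\sqrt N}\Big)^{l_0}\prod_{j\le q}\Big(1-\frac\lambda{\lambda_j}\Big),\qquad l_0=\big\lceil54\sqrt N\log(1/\varepsilon)\big\rceil+\big\lceil54\sqrt N\log(2N)\big\rceil .$$

This polynomial vanishes at $1$ and at the eigenvalues belonging to $\lambda_1,\dots,\lambda_q$. At the others, $|1-\theta|\le2N$ and $|P_0|\le e^{-l_0/(54\sqrt N)}\le\varepsilon/(2N)$. Its degree $1+2q+2l_0$ satisfies the stated bound.

(b) Apply Theorem 3(c) with $q=\lfloor cN/\log^\alpha N\rfloor$ and $\varsigma_j=N^2j^4$. Then $\mathcal B$ has eigenvalues $\theta_1,\dots,\theta_q$ with $|\theta_j-N^2j^4|\le8$, and corresponding orthonormal eigenvectors $\mathbf q_j$. For $\deg P<q$, Lagrange interpolation gives

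$$P(0)=\sum_{j=1}^qa_jP(\theta_j),\qquad a_j=\prod_{i\le q,\ i\ne j}\frac{\theta_i}{\theta_i-\theta_j}.$$

Each factor of $a_j$ equals $(1-j^4/i^4)^{-1}(1+O(N^{-2}))$. Including the factors $(1-j^4/i^4)^{-1}$ with $i>q$ only increases the modulus. Euler's products for $\sin$ and $\sinh$ give

$$\prod_{i\ge1,\ i\ne j}\Big|1-\frac{j^2}{i^2}\Big|=\frac12,\qquad\prod_{i\ge1,\ i\ne j}\Big(1+\frac{j^2}{i^2}\Big)=\frac{\sinh\pi j}{2\pi j}.$$

Hence $|a_j|\le(1+O(N^{-1}))\,4\pi j/\sinh\pi j$. Moreover,

$$\sum_{j\ge1}\frac{4\pi j}{\sinh\pi j}\le\frac{8\pi e^{-\pi}}{(1-e^{-2\pi})(1-e^{-\pi})^2}<1.2 .$$

So $\Lambda:=\sum_j|a_j|\le\frac54$ for small $h$.

Following the choice of weights in [5], take $\mathcal P^{-1/2}\mathbf r=\sum_j|a_j|^{1/2}\mathbf q_j$, which has norm $\Lambda^{1/2}$. If $P(0)=1$ and $\deg P<q$, the Cauchy–Schwarz inequality gives

$$1\le\Lambda^{1/2}\Big(\sum_j|a_j|P(\theta_j)^2\Big)^{1/2}=\Lambda^{1/2}\big\|P(\mathcal B)\mathcal P^{-1/2}\mathbf r\big\| .$$

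After $q-1$ iterations the relative residual is therefore at least $1/\Lambda\ge\frac45$. By Lemma 2, this matrix and right-hand side form a Newton system. □

Scaling $\mathbf r$ does not affect the relative residual. The iterate in (b) may thus be taken to satisfy the central path equations to any prescribed accuracy.

*Remark 2* The lower bounds in Theorems 3 and 4 also hold in case (C), provided that $\beta$ may be chosen small depending on the mesh. In Step 2 of the proof of Theorem 3, choose $\beta$ so that $v_0=2t$. Then $Q_y$ is fixed, $Q_u$ converges to a matrix independent of the $v_j$, and $X\to\Pi G\Pi^\top W$. The rest of the proof applies unchanged with $B_1=\Pi^\top Q_y\Pi$ and $B_2=\Pi^\top WRW^\top\Pi$.

*Remark 3* The iteration count in Theorem 4(b) is not intrinsic to the Newton system. In case (S), eliminating the control and adjoint updates leaves the matrix $\Phi_y+\tau^{-4}W^\top\Phi_uW$. By (2) and Lemma 1(i), it lies between $cN_t^{-4}$ and $C$ times the diagonal matrix $\Delta_y^2+\beta\tau^{-3}\bar mI$. With this diagonal preconditioner, conjugate gradients reduce the energy error by a fixed factor in $O(N_t^2)=O(N^{2/(d+1)})$ iterations, for every $\mathcal D_y$.

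## 6 Concluding remarks

We have bounded from both sides the worst-case behaviour of the block diagonal matching preconditioner of [13] for wave equation control. A single family of bounds is enough to produce exponentially large eigenvalues. With state bounds, it can also force MINRES to take a number of iterations within logarithmic factors of the dimension. Theorem 1(b) comes from a resonance of the continuous equation, whereas the lower bounds of Section 5 use the way the shift enters the leapfrog scheme.

Several questions remain. We have not found the best constant in the exponent of Theorem 1, nor closed the logarithmic gap for consistent mass matrices. The iteration count under control bounds, on meshes that resolve $\beta^{1/4}$, is also open, as is the behaviour of the block triangular preconditioners with GMRES. The proofs suggest that a robust approximation for hyperbolic problems should let the barrier terms enter as damping rather than as a potential alone.

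## References

1. O. Axelsson and G. Lindskog, *On the rate of convergence of the preconditioned conjugate gradient method*, Numerische Mathematik, 48, pp.499–523, 1986.
2. A. Beigl, J. Sogn, and W. Zulehner, *Robust preconditioners for multiple saddle point problems and applications to optimal control problems*, SIAM Journal on Matrix Analysis and Applications, 41(4), pp.1590–1615, 2020.
3. F. Colombini, V. Petkov, and J. Rauch, *Exponential growth for the wave equation with compact time-periodic positive potential*, Communications on Pure and Applied Mathematics, 62, pp.565–582, 2009.
4. J. Gondzio, *Interior point methods 25 years later*, European Journal of Operational Research, 218, pp.587–601, 2012.
5. A. Greenbaum, *Comparison of splittings used with the conjugate gradient algorithm*, Numerische Mathematik, 33, pp.181–194, 1979.
6. S. Hon, J. Dong, and S. Serra-Capizzano, *A preconditioned MINRES method for optimal control of wave equations and its asymptotic spectral distribution theory*, SIAM Journal on Matrix Analysis and Applications, 44(4), 2023; arXiv:2307.12850.
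7. I. E. Kaporin, *New convergence results and preconditioning strategies for the conjugate gradient method*, Numerical Linear Algebra with Applications, 1, pp.179–210, 1994.
8. W. Kulpa, *The Poincaré–Miranda theorem*, American Mathematical Monthly, 104(6), pp.545–550, 1997.
9. B. Li, J. Liu, and M. Xiao, *A fast and stable preconditioned iterative method for optimal control problem of wave equations*, SIAM Journal on Scientific Computing, 37(6), pp.A2508–A2534, 2015.
10. J. Liu and J. W. Pearson, *Parameter-robust preconditioning for the optimal control of the wave equation*, Numerical Algorithms, 83, pp.1171–1203, 2020.
11. W. Magnus and S. Winkler, *Hill's Equation*, Interscience, New York, 1966.
12. C. C. Paige and M. A. Saunders, *Solution of sparse indefinite systems of linear equations*, SIAM Journal on Numerical Analysis, 12(4), pp.617–629, 1975.
13. J. W. Pearson and J. Gondzio, *Fast interior point solution of quadratic programming problems arising from PDE-constrained optimization*, Numerische Mathematik, 137(4), pp.959–999, 2017.
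14. J. W. Pearson, M. Stoll, and A. J. Wathen, *Regularization-robust preconditioners for time-dependent PDE-constrained optimization problems*, SIAM Journal on Matrix Analysis and Applications, 33(4), pp.1126–1152, 2012.
15. J. W. Pearson and A. J. Wathen, *A new approximation of the Schur complement in preconditioners for PDE-constrained optimization*, Numerical Linear Algebra with Applications, 19, pp.816–829, 2012.
16. M. Porcelli, V. Simoncini, and M. Tani, *Preconditioning of active-set Newton methods for PDE-constrained optimal control problems*, SIAM Journal on Scientific Computing, 37(5), pp.S472–S502, 2015.
17. A. Schiela and S. Ulbrich, *Operator preconditioning for a class of inequality constrained optimal control problems*, SIAM Journal on Optimization, 24(1), pp.435–466, 2014.
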